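\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{defi}{Definition}[section]
\newenvironment{pro}{\noindent\textit{Proof:}}{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\yrest}{y^{\mathrm{re}}_k}
\newcommand{\xtrial}{x_{\mathrm{trial}}}
\newcommand{\feas}{\mathrm{feas}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{A short complexity proof for derivative-free Inexact Restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Birgin, Kreji\'c, and Mart\'{\i}nez proved an iteration complexity
theorem for an Inexact Restoration method that minimizes an inexactly
evaluated function over a metric space. We give a short and
self-contained proof of their theorem. After a shift and a rescaling,
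the merit function decreases at every iteration, including those at
which the penalty parameter changes. The bound then follows by summing
two inequalities. The proof requires no uniform lower bound on the
penalty parameter and no estimate of the accumulated effect of its
updates. It gives explicit constants and shows that the inaccuracy
measure need not be assumed bounded.\\

\noindent
\textbf{Key words:} Inexact Restoration, inexact evaluation,
derivative-free optimization, merit functions, complexity.\\

\noindent
\textbf{2020 Mathematics Subject Classification:} 65K05, 65Y20, 90C30,
90C56.
\end{abstract}

\section{Introduction}

When accurate values of an objective function are costly, a
minimization method has to decide how much accuracy to pay for at each
iteration. Inexact Restoration makes this decision by treating lack of
accuracy as infeasibility. One phase improves the accuracy, another
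one reduces the objective, and a merit function with an adaptive
penalty parameter arbitrates between them. The second phase may give up
accuracy gained in the first. For this reason, the main task of the
analysis is to show that the inaccuracies are summable.

Inexact Restoration originated in constrained optimization~\cite{mp}.
A line-search version was studied in~\cite{ff}, and worst-case bounds
were derived in~\cite{bm}. Its use for controlling the accuracy of
evaluations was developed in~\cite{km,bkm2018,bkm2020}. Finite sums
were treated in~\cite{bekm,bkmr}, nonsmooth convex stochastic problems
in~\cite{kko}, and random models in~\cite{mr}. In~\cite{source},
Birgin, Kreji\'c, and Mart\'{\i}nez carried the method
of~\cite{bkm2020} to metric spaces and supplied a derivative-free
Optimization Phase. Their main result is
\cite[Theorem~6.1]{source}. For the two counting estimates on which it
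rests, they refer to the proofs in~\cite{bkm2020}.

The obstacle in proving summability is that the merit function may go
up when the penalty parameter is updated. In the line of argument
of~\cite{ff,km,bkm2020}, the parameter is first bounded away from
zero. This bound and an upper bound on the infeasibility are then used
to add up the increases. In~\cite[Theorem~2.4]{bekm}, the increases are
added up by means of bounds on both the objective and the
infeasibility. The closest argument that we know in the Inexact
Restoration literature is that of Bellavia, Kreji\'c, Morini, and
Rebegoldi~\cite[Definition~3.5]{bkmr}, for a stochastic trust-region
method. There, a correction term absorbs the increases, and its
coefficient comes from an upper bound on the infeasibility and a lower
bound on the objective.

In this paper the merit function is normalized so that no increases
occur. The device is borrowed from the analysis of penalty methods.
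Byrd, Gilbert, and Nocedal~\cite{bgn} rescale a merit function so that
the infeasibility has weight one, and Burke, Curtis, and
Wang~\cite{bcw} use a penalty function in which the objective is
shifted by its lower bound.\footnote{The accounts of the arguments
in~\cite{ff,km,bkm2020,bgn,bcw} are given from memory. No proof in this
paper depends on them or on any other cited result.} Our contribution
is to show that this device reduces the summability argument
behind~\cite[Theorem~6.1]{source} to one inequality and removes one of
its hypotheses.

Section~\ref{contributions} states the problem and explains the
simplification. Section~\ref{mainalgo} contains the main algorithm and
the key estimate. The Optimization Phase and its inner solver are
treated in Sections~\ref{phase} and~\ref{moa}. The main theorem is
stated and proved in Section~\ref{condensed}, and
Section~\ref{conclusions} closes the paper.\\

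\noindent
\textbf{Notation.} We write $\R_+ = [0,\infty)$, and $\lfloor s \rfloor$
is the integer part of $s$.

\section{Main problem and contributions} \label{contributions}

Let $(\Omega,d)$ be a metric space and let $Y$ be a set. Given
$f:\Omega\times Y\to\R$ and $h:Y\to\R_+$, the problem is
\begin{equation} \label{problem}
\mbox{Minimize } f(x,y) \mbox{ over } x\in\Omega,
\mbox{ subject to } h(y)=0.
\end{equation}
Each $y$ stands for a way of evaluating the objective, and $h(y)$
measures its inaccuracy. The merit function is
\[
\Phi(x,y,\theta)=\theta f(x,y)+(1-\theta)h(y), \qquad \theta\in(0,1).
\]

The algorithm never increases $\theta$. Reducing $\theta$ raises the
weight of $h$ in $\Phi$, and also in $\Phi/\theta$. This is how an
upper bound $h_{\max}$ on $h$ enters the earlier arguments. If
$f\ge f_{\min}$, consider instead
\begin{equation} \label{normalized}
\frac{\Phi(x,y,\theta)-\theta f_{\min}}{1-\theta}
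= h(y)+\frac{\theta}{1-\theta}\,\bigl(f(x,y)-f_{\min}\bigr).
\end{equation}
For fixed $\theta$, this quantity orders the pairs $(x,y)$ exactly as
$\Phi$ does. It is non-negative, and reducing $\theta$ cannot increase
it.

Working with~(\ref{normalized}) eliminates the uniform lower bound on
the penalty parameter, the series of increases (or the term that
compensates for them), and the hypothesis $h\le h_{\max}$. The
algorithms are those of~\cite{source}. The remaining steps of the
proof, which verify that these algorithms do what is asked of them,
follow the known arguments and are written out in full.

\section{Main algorithm} \label{mainalgo}

\noindent
\textbf{Algorithm~\ref{mainalgo}.1.} The data are $x_0\in\Omega$,
$y_0\in Y$, $\theta_0,r\in(0,1)$, and $\alpha,\beta,\nu>0$. For
$k=0,1,2,\dots$, perform the following steps.
\begin{description}
\item[Step 1.] \textit{Restoration phase.} Find $\yrest\in Y$ with
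\begin{equation} \label{rest}
h(\yrest)\le r\,h(y_k) \quad\mbox{and}\quad
f(x_k,\yrest)\le f(x_k,y_k)+\beta h(y_k).
\end{equation}

\item[Step 2.] \textit{Penalty parameter.} Keep
$\theta_{k+1}=\theta_k$ if $\theta=\theta_k$ satisfies
\begin{equation} \label{test}
\Phi(x_k,\yrest,\theta)\le\Phi(x_k,y_k,\theta)
+\frac{1-r}{2}\bigl(h(\yrest)-h(y_k)\bigr).
\end{equation}
If it does not, take
\begin{equation} \label{update}
\theta_{k+1}=\frac{(1+r)\bigl(h(y_k)-h(\yrest)\bigr)}
{2\bigl(f(x_k,\yrest)-f(x_k,y_k)+h(y_k)-h(\yrest)\bigr)}.
\end{equation}

\item[Step 3.] \textit{Optimization phase.} Find
$(x_{k+1},y_{k+1})\in\Omega\times Y$ with
\begin{align}
f(x_{k+1},y_{k+1}) &\le f(x_k,\yrest)-\alpha\, d(x_k,x_{k+1})^\nu,
\label{descent}\\
\Phi(x_{k+1},y_{k+1},\theta_{k+1}) &\le \Phi(x_k,y_k,\theta_{k+1})
+\frac{1-r}{2}\bigl(h(\yrest)-h(y_k)\bigr). \label{merit}
\end{align}
\end{description}

\begin{assump} \label{a1}
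At every iteration, an element $\yrest$ that fulfills~(\ref{rest}) can
be found in finite time.
\end{assump}

Only the following standard property of Step~2 is needed
(cf.~\cite[Lemma~2.1]{km}).

\begin{lem} \label{theta}
Under Assumption~\ref{a1}, $0<\theta_{k+1}\le\theta_k<1$,
and~(\ref{test}) holds with $\theta=\theta_{k+1}$.
\end{lem}

\begin{pro}
Assume inductively that $\theta_k\in(0,1)$. Put
$a=h(y_k)-h(\yrest)$ and $b=f(x_k,\yrest)-f(x_k,y_k)$.
By~(\ref{rest}), $a\ge0$ and $b\le\beta a/(1-r)$. The
test~(\ref{test}) reads
\[
\theta\,(a+b)\le(1+r)\,a/2 .
\]
If it fails at $\theta_k$, then $a+b>0$, and hence $a>0$. In that
case~(\ref{update}) is the value of $\theta$ that gives equality, and
it lies in $(0,\theta_k)$.
\end{pro}

In particular, the pair $(x_k,\yrest)$ is always acceptable at Step~3,
so the algorithm is well defined. The next assumption is
Assumption~3.2 of~\cite{source} without the bound on~$h$.

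\begin{assump} \label{a2}
The function $f$ is bounded below on $\Omega\times Y$ by a constant
$f_{\min}$.
\end{assump}

\begin{teo} \label{sums}
Under Assumptions~\ref{a1} and~\ref{a2}, the iterates of
Algorithm~\ref{mainalgo}.1 satisfy
\begin{align}
\sum_{k=0}^\infty h(y_k) &\le c_{\feas} :=
\frac{2}{(1-r)^2}\left[h(y_0)+\frac{\theta_0}{1-\theta_0}
\bigl(f(x_0,y_0)-f_{\min}\bigr)\right], \label{cfeas}\\
\sum_{k=0}^\infty d(x_k,x_{k+1})^\nu &\le c_{\dist} :=
\frac{f(x_0,y_0)-f_{\min}+\beta c_{\feas}}{\alpha}. \label{cdist}
\end{align}
\end{teo}

\begin{pro}
Define the non-negative numbers
\[
g_k=f(x_k,y_k)-f_{\min},\qquad
t_k=\frac{\theta_k}{1-\theta_k},\qquad
V_k=h(y_k)+t_k g_k,
\]
and let $c=(1-r)^2/2$. By~(\ref{rest}), the last term
of~(\ref{merit}) is at most $-c\,h(y_k)$. Subtract
$\theta_{k+1}f_{\min}$ from both sides of~(\ref{merit}) and divide by
$1-\theta_{k+1}\in(0,1)$. Since $t_{k+1}\le t_k$ by Lemma~\ref{theta},
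we get
\begin{equation} \label{key}
V_{k+1}\;\le\; h(y_k)+t_{k+1}g_k-\frac{c\,h(y_k)}{1-\theta_{k+1}}
\;\le\; V_k-c\,h(y_k).
\end{equation}
Summing gives $c\sum_k h(y_k)\le V_0$, which is~(\ref{cfeas}). Next,
by~(\ref{descent}) and~(\ref{rest}),
\[
\alpha\, d(x_k,x_{k+1})^\nu\le g_k-g_{k+1}+\beta h(y_k).
\]
Summing and using~(\ref{cfeas}) gives~(\ref{cdist}).
\end{pro}

\section{The Optimization Phase} \label{phase}

Step~3 is carried out by at most two calls to a Monotone Optimization
Algorithm (MOA). The first call uses any accuracy one likes. If its
result is rejected, the second one uses the restored accuracy.\\

\noindent
\textbf{Algorithm~\ref{phase}.1.}
\begin{description}
\item[Step 1.] Pick any $y_{k+1}\in Y$.
\item[Step 2.] Run MOA from $x_k$ on the function
\begin{equation} \label{Efe}
F(x)=f(x,y_{k+1})+\alpha\, d(x,x_k)^\nu,
\end{equation}
obtaining $\xtrial\in\Omega$ with $F(\xtrial)\le F(x_k)$.
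\item[Step 3.] Return $y_{k+1}$ and $x_{k+1}=\xtrial$ if this pair
satisfies~(\ref{descent}) and~(\ref{merit}), or if $y_{k+1}=\yrest$. In
any other case, replace $y_{k+1}$ by $\yrest$ and repeat from Step~2.
\end{description}

\begin{lem} \label{fallback}
Under Assumption~\ref{a1}, the pair returned by
Algorithm~\ref{phase}.1 satisfies~(\ref{descent}) and~(\ref{merit}).
\end{lem}

\begin{pro}
Only the case $y_{k+1}=\yrest$ needs an argument. Then
$F(x_{k+1})\le F(x_k)$ is exactly~(\ref{descent}). It follows that
$\Phi(x_{k+1},\yrest,\theta_{k+1})\le\Phi(x_k,\yrest,\theta_{k+1})$,
and Lemma~\ref{theta} gives~(\ref{merit}).
\end{pro}

\section{Monotone Optimization Algorithm} \label{moa}

MOA minimizes regularized models of $F$. The model
$M:\Omega\times\Omega\to\R$ and its constants may differ from one call
to another.

\begin{assump} \label{a3}
For some $p>-1$ and $L_0\ge0$, and for all $u,x\in\Omega$,
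\begin{equation} \label{model}
M(u,u)=F(u) \quad\mbox{and}\quad F(x)\le M(u,x)+L_0\,d(u,x)^{p+1}.
\end{equation}
Furthermore, the subproblems
\begin{equation} \label{sub}
\mbox{Minimize } M(u,x)+\sigma\, d(u,x)^{p+1} \mbox{ over } x\in\Omega
\end{equation}
are tractable, in the sense that Steps~1 and~2 below can be executed.
\end{assump}

The last sentence plays the role of items~3 and~4 of
\cite[Assumption~5.1]{source}.\\

\noindent
\textbf{Algorithm~\ref{moa}.1 (MOA).} The data are $u_0\in\Omega$ and
$\sigma_{\min},\gamma>0$. For $j=0,1,2,\dots$, perform the following
steps.
\begin{description}
\item[Step 1.] Pick $\sigma\in[0,1]$ for which the objective
of~(\ref{sub}), with $u=u_j$, is bounded below.
\item[Step 2.] Find a solution $z$ of~(\ref{sub}) with $u=u_j$.
\item[Step 3.] If $F(z)\le F(u_j)-\gamma\, d(u_j,z)^{p+1}$, accept
$u_{j+1}=z$ and $\sigma_j=\sigma$. If not, replace $\sigma$ by
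$\max\{\sigma_{\min},2\sigma\}$ and repeat from Step~2.
\end{description}

The notion of criticality is that of \cite[Definition~5.2]{source}. In
it, $L\ge0$ is a fixed constant that can serve as $L_0$
in~(\ref{model}). Every $L\ge L_0$ qualifies.

\begin{defi} \label{critical}
A point $u\in\Omega$ is $\eta$-$(M,p)$-critical for $F$ if, for some
$\sigma\in[0,2L]$, problem~(\ref{sub}) has a local minimizer $z$ with
$d(u,z)\le\eta$.
\end{defi}

The next result is the usual argument for adaptive
regularization~\cite{bgmst,source}. We also keep track of the size
of~$\sigma_j$, because Definition~\ref{critical} restricts it.

\begin{teo} \label{inner}
Let Assumption~\ref{a3} hold, let $F\ge f_{\min}$, and let $\eta>0$.
Every iteration of MOA ends after finitely many trials, with
$F(u_{j+1})\le F(u_j)$. If $L$ is chosen so that
\begin{equation} \label{large}
2L\ge\sigma_{\max}:=\max\{1,\ \sigma_{\min},\ 2(L_0+\gamma)\},
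\end{equation}
then $u_j$ is $\eta$-$(M,p)$-critical for some
$j\le(F(u_0)-f_{\min})/(\gamma\eta^{p+1})$.
\end{teo}

\begin{pro}
A trial point $z$ is at least as good as $u_j$ in~(\ref{sub}), that is,
\begin{equation} \label{rough}
M(u_j,z)+\sigma\, d(u_j,z)^{p+1}\le M(u_j,u_j).
\end{equation}
By~(\ref{model}), $F(z)\le F(u_j)-(\sigma-L_0)\,d(u_j,z)^{p+1}$. Thus
only values $\sigma<L_0+\gamma$ can be rejected. So the doubling stops,
and $\sigma_j\le\sigma_{\max}$.

Summing the acceptance tests gives
$\gamma\sum_j d(u_j,u_{j+1})^{p+1}\le F(u_0)-f_{\min}$. Hence
$d(u_j,u_{j+1})\le\eta$ for some $j$ in the stated range.
Under~(\ref{large}), this $u_j$ satisfies Definition~\ref{critical}
with $z=u_{j+1}$ and $\sigma=\sigma_j$.
\end{pro}

\noindent
\textbf{Remark~\ref{moa}.1.} Condition~(\ref{large}) restricts neither
the problem nor the iteration, since $L$ may always be increased and
Algorithm~\ref{moa}.1 does not use it. It is not written in
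\cite[Theorem~5.3]{source}, but some condition of this kind is
necessary there. Take $\Omega=[0,1]$, $M(u,x)=F(x)=-x^2/2$, $p=1$,
$L=0$, and $u_0=0$. If Step~1 always picks $\sigma=1$, then $u_j=0$ for
all~$j$. Definition~\ref{critical} allows only $\sigma=0$, and the only
local minimizer of $F$ is~$1$. So no iterate is critical when
$\eta<1$.

\section{Condensed theoretical results} \label{condensed}

We can now prove \cite[Theorem~6.1]{source}. In that statement,
$c_{\feas}$ may depend on $x_0$, $y_0$, $r$, $\theta_0$, $\beta$,
$h_{\max}$, and $f_{\min}$, and $c_{\dist}$ may depend on $\alpha$ as
well. Here neither constant involves $h_{\max}$, and $c_{\feas}$ does
not involve $\beta$.

\begin{teo} \label{main}
Let Assumptions~\ref{a1}, \ref{a2}, and~\ref{a3} hold, and fix
$\varepsilon_{\feas},\varepsilon_{\dist},\eta>0$. Apply
Algorithm~\ref{mainalgo}.1 to problem~(\ref{problem}), with
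Algorithm~\ref{phase}.1 as its Optimization Phase and
Algorithm~\ref{moa}.1 as MOA. Suppose that each call to MOA with
$h(y_{k+1})\le\varepsilon_{\feas}$ runs until it finds an
$\eta$-$(M,p)$-critical iterate for~(\ref{Efe}), and returns it. The
other calls may return any iterate. Then, with the constants
in~(\ref{cfeas}) and~(\ref{cdist}), some index
\[
k\;\le\; N:=\frac{c_{\feas}}{\varepsilon_{\feas}}
+\frac{c_{\dist}}{\varepsilon_{\dist}^{\nu}}
\]
has the following properties:
\begin{description}
\item[(i)] $h(y_{k+1})\le\varepsilon_{\feas}$ and
$d(x_k,x_{k+1})\le\varepsilon_{\dist}$;
\item[(ii)] $x_{k+1}$ is $\eta$-$(M,p)$-critical for
$x\mapsto f(x,y_{k+1})+\alpha\, d(x,x_k)^\nu$.
\end{description}
Moreover, if $L$ is chosen as in~(\ref{large}), the critical iterates
required of MOA are always found after finitely many steps.
\end{teo}

\begin{pro}
The function~(\ref{Efe}) is bounded below by $f_{\min}$. So
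Theorem~\ref{inner} gives the last assertion, and it shows that every
iterate of MOA satisfies $F(u_j)\le F(x_k)$. By Lemma~\ref{fallback},
Theorem~\ref{sums} applies, and
\[
\sum_{k=0}^\infty\left[\frac{h(y_{k+1})}{\varepsilon_{\feas}}
+\frac{d(x_k,x_{k+1})^\nu}{\varepsilon_{\dist}^\nu}\right]\le N.
\]
The terms with $k=0,\dots,\lfloor N\rfloor$ cannot all exceed~$1$, and
a term that does not exceed~$1$ gives~(i). For this $k$, the point
$x_{k+1}$ was returned by a call to MOA with
$h(y_{k+1})\le\varepsilon_{\feas}$, which gives~(ii).
\end{pro}

Conclusions (i) and (ii) hold for every $L$ allowed in
Definition~\ref{critical}. Condition~(\ref{large}) only guarantees that
the hypothesis on MOA can be met. As in~\cite{source}, the calls with
$h(y_{k+1})>\varepsilon_{\feas}$ need not solve~(\ref{sub}) exactly,
because the proof uses only~(\ref{rough}) for them.

\section{Final remarks} \label{conclusions}

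The summability of the inaccuracies is contained in
inequality~(\ref{key}). It rests on three facts: each step reduces the
current merit function by a fixed multiple of $h(y_k)$, the penalty
parameter does not increase, and $f$ is bounded below. It therefore
holds for any Inexact Restoration method with these properties, even if
the penalty parameter tends to zero. The same inequality explains why
no bound on $h$ has to be assumed: it gives $h(y_k)\le V_k\le V_0$ for
all $k$, so the algorithm enforces such a bound along its own iterates.

\end{document}
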